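# Necessary and Sufficient SOS Stability Conditions for Coupled Parabolic PDEs with Unbounded Domains and Uncertain Spatial Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a hierarchy of Linear Matrix Inequalities (LMIs) for exponential stability of coupled linear second-order PDEs in one spatial variable. The domain may be a bounded interval, a half-line or the whole line, and its length need not be known. The coefficients are polynomials in a spatial profile which satisfies a compact semialgebraic differential inclusion. This includes polynomial, quasi-periodic, front-like and unknown Lipschitz coefficients. Feasibility implies stability of every well-posed member of the family, and the conditions contain Peet's Sum-of-Squares (SOS) test with polynomial bases. For parabolic systems with variational boundary conditions, and inclusions with convex velocity sets and no dead ends, we prove that feasibility at a finite level is also necessary. In that case the hierarchy recovers the exact worst-case decay rate of a stable family.

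## I. Introduction

Reaction-diffusion models are often posed on very long or infinite domains, in media whose spatial variation is only partly known. For such models one would like a single finite certificate of stability which covers every admissible medium and domain.

Peet [1, Thm. 8] gave an SOS condition which is sufficient for stability of one coupled PDE on one bounded interval. That result grew into the Partial Integral Equation framework [2], which now treats periodic boundary conditions [3], hyper-rectangles [4], uncertainty [5], well-posedness [6] and several notions of stability [7]. These tests are sufficient conditions on bounded domains.

On infinite domains, exact conditions are known under spatial invariance, where a transform reduces the problem to a family of matrices [8], [9]. Sufficient operator inequalities are available for heterogeneous lattices [10]. The spectrum of a given equation on the line can also be studied through exponential dichotomies and the Evans function [11]. We know of no earlier hierarchy of finite LMIs which is exact for spatially varying parabolic systems on unbounded domains, or under slope-bounded uncertainty in their coefficients. Here the resolvent need not be compact, and truncating the domain can give the wrong answer (Example 1).

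The systems we study have the form
$$x_t=A_0(\phi(s))x+A_1(\phi(s))x_s+A_2(\phi(s))x_{ss},\qquad(\phi,\phi_s)\in\Omega .$$
The main result, Theorem 9, gives an SOS test with four properties.

1. It is sufficient for stability of all well-posed members of the family, parabolic or not.
2. It accepts every polynomial certificate of [1, Thm. 8].
3. Under Assumptions A and B below, it is feasible at a finite level **if and only if** every member is exponentially stable.
4. Under the same assumptions, if the domain is $\mathbb R$ and $\phi$ solves a polynomial ODE, then matrix SOS constraints in $\phi$ alone suffice.

For the converse, we replace the integral kernels of [1] by finitely many time derivatives of the state:
$$V=\int\zeta^TP(\phi)\zeta\,ds,\qquad \zeta=(x,x_t,\dots,\partial_t^Nx).$$
We show that one such function serves the whole family. We then show that its derivative has an SOS certificate, by means of a positivity theorem for quadratic integrals along a differential inclusion (Theorem 7).

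Several ingredients come from earlier work. Lifting by time derivatives was used for uncertain ODEs in [12]. Certifying an integral inequality by adding a total derivative is the storage-function method [13], developed with SOS in [14], [15]. Lemma 2 follows the bounded-solution criteria of Sacker and Sell [16] and Sch'nol's argument, and Theorem 7 uses IMS localization; see [17] for the last two. Smoothing along an enlarged inclusion comes from converse Lyapunov theory [18], and approximation of homogeneous functions on the sphere is used in [19].

## II. Notation

We write $\|\cdot\|$ for the $L_2$ norm or the induced operator norm, and $H^k$ for Sobolev spaces. Spaces are complexified in spectral arguments. Unless stated otherwise, constants $c,C>0$ do not depend on the member of the family. A statement containing $\pm$ or $\mp$ is asserted for both signs.

A *basic set* is a set $\mathcal S=\{z:g_i(z)\ge0,\ i=1,\dots,p\}$ defined by polynomials, one of which is $\rho-|z|^2$. Equalities are written as pairs of inequalities. The cone $\Sigma_d[\mathcal S]$ consists of the matrices $Q_0+\sum g_iQ_i$, where the $Q_i$ are SOS matrices of degree at most $2d$. Put $\Sigma[\mathcal S]=\bigcup_d\Sigma_d[\mathcal S]$.

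A polynomial of degree at most two in further, unconstrained variables $u$ is said to lie in $\Sigma_d[\mathcal S]$ if it equals $(1,u)^TQ(z)(1,u)$ with $Q\in\Sigma_d[\mathcal S]$. This is an LMI constraint. The cone $\Sigma[\mathcal S]$ is closed under polynomial congruence and contains all symmetric multiples of equality constraints. We use the following theorem of Scherer and Hol [20].

**(SH)** A symmetric polynomial matrix which is positive definite on a basic set $\mathcal S$ belongs to $\Sigma[\mathcal S]$.

## III. Preliminaries

Let $\Omega\subset\mathbb R^m\times\mathbb R^m$ be a nonempty basic set with coordinates $(\phi,w)$, and let $K$ be its projection on the first factor. Let $K_-,K_+\subset K$ be disjoint basic sets. Either may be empty, in which case conditions on it are omitted.

A *profile* is a Lipschitz function $\phi$ on a closed interval $\Delta$, with ends $-\infty\le a<b\le\infty$, such that
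$$(\phi,\phi_s)\in\Omega\ \text{a.e.},\qquad \phi(a)\in K_-\ \text{if }a>-\infty,\qquad\phi(b)\in K_+\ \text{if }b<\infty .$$
Since $K_\pm$ are disjoint and $\phi_s$ is bounded, all these intervals have length at least some $\ell_0\in(0,1]$.

Each profile defines a PDE for $x(s,t)\in\mathbb R^n$:
$$x_t=\mathcal Ax:=A_0(\phi)x+A_1(\phi)x_s+A_2(\phi)x_{ss},\tag{1}$$
$$B_-(\phi)\begin{bmatrix}x\\x_s\end{bmatrix}=0\ \text{at }a,\qquad B_+(\phi)\begin{bmatrix}x\\x_s\end{bmatrix}=0\ \text{at }b.\tag{2}$$
The $A_i$ and the $n\times2n$ matrices $B_\pm$ are polynomial. Boundary conditions are imposed at finite ends only. The domain $D(\mathcal A)$ consists of the $x\in H^2(\Delta)$ which satisfy (2).

The converse results need two assumptions.

**Assumption A (convexity and no dead ends).** Each fibre $\{w:(\phi,w)\in\Omega\}$ is convex, and each point of $K$ lies on some profile.

The following data satisfy Assumption A.

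| Family | $\Omega$ | $K_-$, $K_+$ |
|---|---|---|
| One interval, $\phi=s$ | $[a,b]\times\{1\}$ | $\{a\}$, $\{b\}$ |
| Trigonometric polynomial coefficients on $\mathbb R$ | graph of a linear vector field over an invariant torus | $\emptyset$, $\emptyset$ |
| $\phi=\tanh s$ on $\mathbb R$, and its limits | $w=1-\phi^2$, $\phi\in[-1,1]$ | $\emptyset$, $\emptyset$ |
| $\phi=\tanh s$ on $[0,\infty)$, and its limit | $w=1-\phi^2$, $\phi\in[0,1]$ | $\{0\}$, $\emptyset$ |
| All lengths in $[L,\infty]$ | $[0,1]\times[0,1/L]$ | $\{0\}$, $\{1\}$ |

In each case one may append a coordinate constrained by $|\phi_i|\le1$, $|w_i|\le\nu$. It represents an arbitrary unknown function with given bounds on amplitude and slope.

**Assumption B (parabolicity with variational boundary conditions).** There are polynomial matrices $M=M^T$, $\Gamma_\pm$, $G_\pm$ and constant orthogonal projections $\Pi_\pm$ such that $M\succ0$ and $MA_2+A_2^TM\succ0$ on $K$, $G_\pm$ is invertible on $K_\pm$, and identically in $(\phi,x,p)$,
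$$G_\pm B_\pm\begin{bmatrix}x\\p\end{bmatrix}=\Pi_\pm x+(I-\Pi_\pm)(MA_2p-\Gamma_\pm x).\tag{3}$$

For example, Assumption B holds if the eigenvalues of $A_2$ have positive real part on $K$ and each end carries either $x=0$ or $x_s=\Gamma(\phi)x$. Indeed, take for $M$ a polynomial approximation of the solution of $MA_2+A_2^TM=I$. When $A_2+A_2^T\succ0$, the choice $M=I$ also covers mixed Dirichlet and flux conditions. The test itself does not require knowledge of $M$.

## IV. Lyapunov Stability

We first show that stability of the individual members implies estimates which are uniform over the family. When $\mathcal A$ generates a $C_0$-semigroup on $L_2$, we denote its growth bound by $\omega(\phi)$. Thus exponential stability means $\omega(\phi)<0$.

Under Assumption B, $A_2$ is invertible on $K$. Together with $\|x\|_{H^1}^2\le C\|x\|\|x\|_{H^2}$, this gives
$$\|x\|_{H^2}\le C(\|x\|+\|\mathcal Ax\|)\tag{4}$$
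on every subinterval of length at least $\ell_0$, regardless of boundary conditions.

**Lemma 1.** Under Assumption B, each $\mathcal A$ generates an analytic semigroup, and $\omega(\phi)$ is the supremum of the real parts of its spectrum. For every real $\gamma$ there are $\rho,C$ such that $\|(\lambda-\mathcal A)^{-1}\|\le C/|\lambda|$ whenever $\operatorname{Re}\lambda\ge-\gamma$ and $|\lambda|\ge\rho$.

*Proof.* On $\mathcal V=\{x\in H^1:\Pi_\pm x=0\text{ at the corresponding finite ends}\}$, define
$$\mathfrak a(x,v)=\int_\Delta\Big((v^*MA_2)_sx_s-v^*M(A_1x_s+A_0x)\Big)ds-\big[v^*\Gamma_\pm x\big]_a^b .$$
The trace inequality gives
$$|\mathfrak a(x,v)|\le C\|x\|_{H^1}\|v\|_{H^1},\qquad\operatorname{Re}\mathfrak a(x,x)\ge c\|x\|_{H^1}^2-C\|x\|^2 .$$
The matrix $MA_2$ is invertible and Lipschitz in $s$. Integration by parts and (3) therefore identify $-\mathcal A$ as the operator of this form in the inner product $\langle M\cdot,\cdot\rangle$.

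A form with these two bounds defines a sectorial operator, with sector and resolvent constants determined by the bounds [21, Chs. VI, IX]. For analytic semigroups, the growth bound equals the spectral bound [22, Ch. IV]. ∎

Through the end of Section VI, the lemmas are stated under the following hypothesis.

**(S$_\gamma$)** Assumptions A and B hold, $\gamma\ge0$, and $\omega(\phi)<-\gamma$ for every profile.

We also use a standard closure property. Suppose Assumption A holds, $\phi_j\to\phi$ locally uniformly, and $\operatorname{dist}((\phi_j,\phi_{j,s}),\Omega)\to0$ in $L_\infty$. Then $(\phi,\phi_s)\in\Omega$ a.e. Indeed, by compactness, for large $j$ and near a given $s$, the derivatives $\phi_{j,s}$ lie in any prescribed convex neighbourhood of the fibre over $\phi(s)$. So do the difference quotients, and these converge to those of $\phi$.

**Lemma 2.** Under (S$_\gamma$), there are $\gamma_0\in(0,1)$ and $C$ such that, for all profiles,
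$$\|(\lambda-\mathcal A)^{-1}\|\le\frac C{1+|\lambda|},\qquad\operatorname{Re}\lambda\ge-\gamma-\gamma_0 .$$

*Proof.* By Lemma 1 and a Neumann series, it suffices to bound the resolvent uniformly on compact subsets of $\{\operatorname{Re}\lambda\ge-\gamma\}$. Suppose this fails. Then there are profiles $\phi_j$, numbers $\lambda_j\to\lambda$ with $\operatorname{Re}\lambda\ge-\gamma$, and unit vectors $x_j\in D(\mathcal A_j)$ such that $f_j=(\lambda_j-\mathcal A_j)x_j$ has norm at most $1/j$. By Fubini's theorem,
$$\int_{\Delta_j}\int_{\Delta_j}\frac{|x_j(s)|^2+j^2|f_j(s)|^2}{1+(s-t)^2}\,ds\,dt\le2\pi\int_{\Delta_j}|x_j(t)|^2dt .$$
Hence at some $t_j$ the inner integral, which is positive, is at most $2\pi|x_j(t_j)|^2$. Translate $t_j$ to $0$ and rescale so that $|x_j(0)|=1$. Then $f_j\to0$ locally in $L_2$, and by (4) the $x_j$ are locally bounded in $H^2$.

Extend the triple $(\phi_j,x_j,x_{j,s})$ by constants outside $\Delta_j$. Along a subsequence, the ends converge in $[-\infty,\infty]$ and the triples converge locally uniformly. In the limit we obtain a profile $\phi$ and a solution of $\mathcal Ax=\lambda x$ which satisfies (2), with
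$$|x(0)|=1,\qquad\int_\Delta\frac{|x|^2}{1+s^2}\,ds\le2\pi .$$

Choose a smooth $\psi$ which vanishes near the finite ends and equals $|s|$ for large $|s|$. For $0<\nu\le1$, (4) shows that $x_\nu=e^{-\nu\psi}x$ lies in $D(\mathcal A)$. The product rule gives $\|(\lambda-\mathcal A)x_\nu\|=O(\nu)\|x_\nu\|_{H^1}$. But $\omega(\phi)<-\gamma$, so $(\lambda-\mathcal A)^{-1}$ is bounded from $L_2$ to $H^2$. Thus $x_\nu=0$ for small $\nu$, a contradiction. ∎

Now introduce the resolvent and Cayley transform
$$\mathcal R=(1-\gamma-\mathcal A)^{-1},\qquad\mathcal C=(1+\gamma+\mathcal A)\mathcal R=2\mathcal R-I .$$

**Lemma 3.** Under (S$_\gamma$):

(a) $\|\mathcal C^k\mathcal R\|\to0$ as $k\to\infty$, uniformly over profiles.

(b) For every $\delta>0$ there is $\kappa$ such that $\|v\|^2\le\delta\|v\|_{H^1}^2+\kappa\|\mathcal Rv\|^2$ for all profiles and all $v\in H^1(\Delta)$.

*Proof.* (a) Closing the contour to the right and taking the residue at $1$ gives
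$$\mathcal C^k\mathcal R=\frac1{2\pi i}\int_{-\gamma_0-i\infty}^{-\gamma_0+i\infty}\Big(\frac{1+\lambda}{1-\lambda}\Big)^k\frac{(\lambda-\gamma-\mathcal A)^{-1}}{1-\lambda}\,d\lambda .$$
On this line $|1+\lambda|<|1-\lambda|$, and the last factor has norm at most $C(1+|\lambda|)^{-2}$. Dominated convergence proves the claim.

(b) Put $z=\mathcal Rv$. By Lemma 2 and (4), $\|z\|_{H^1}^2\le C\|z\|\|v\|$. For $0<h<1$, let $\chi=\min\{1,\operatorname{dist}(s,\partial\Delta)/h\}$. Then $\chi v\in\mathcal V$, so
$$\begin{aligned}c\|v\|^2\le\langle Mv,v\rangle&=\langle M(1-\chi)v,v\rangle+(1-\gamma)\langle M\chi v,z\rangle+\mathfrak a(z,\chi v)\\&\le Ch\|v\|_{H^1}^2+C_h\|z\|^{1/2}\|v\|_{H^1}^{3/2}.\end{aligned}$$
Take $h$ small and apply Young's inequality. ∎

## V. Fundamental Identities

We next describe solutions by first-order identities in $s$. In polynomial expressions, $e=(\xi,\xi')$ is a vector of independent variables. Along a function, $\xi'$ stands for $\xi_s$.

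A *realization* consists of polynomial matrices $E,U,U_1,F_\pm$ in $\phi$, a constant matrix $J$, and a chosen subvector $\hat\xi$ of $\xi$. It *represents* a solution through associated functions $\xi(t)\in H^1$ and $\zeta\in C^1([0,\infty);L_2)$ if
$$Ee=0,\qquad\zeta=Ue,\qquad\zeta_t=U_1e,\qquad F_-\xi|_a=0,\qquad F_+\xi|_b=0,\tag{5}$$
and $\|\zeta\|\le C\|J\zeta\|$ for a fixed $C$. We use two realizations.

**The jet realization of order $N$.** Let
$$\xi=(y_0,p_0,\dots,y_N,p_N),\qquad\zeta=(y_0,\dots,y_N),\qquad J=I .$$
The $k$th block of $U_1e$ is $A_2p_k'+A_1p_k+A_0y_k$. The equation $Ee=0$ reads
$$y_k'-p_k=0\quad(k\le N),\qquad A_2p_k'+A_1p_k+A_0y_k-y_{k+1}=0\quad(k<N),\tag{6}$$
and $F_\pm$ applies $B_\pm$ to each pair $(y_k,p_k)$. If $\mathcal A$ generates a semigroup, this represents every solution starting in $D(\mathcal A^{N+1})$, with $y_k=\mathcal A^kx$.

The vector $\hat\xi$ is $\xi$ with $p_N$ deleted, and $\hat e=(\hat\xi,\hat\xi')$. The equations and boundary conditions with $k<N$ involve only these variables. We write them as $\hat E\hat e=0$ and $\hat F_\pm\hat\xi=0$.

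**The moment realization.** Let $\phi=s$ on one bounded interval. In place of (2), allow any boundary conditions of [1] for which $x\mapsto u=x_{ss}$ is a bijection from the domain onto $L_2$. This is the invertibility condition needed in [1, Thm. 3]; see [2, Sec. 3].

Let $\xi$ collect the moments
$$u_j^-=\int_a^s\theta^ju\,d\theta,\qquad u_j^+=\int_s^b\theta^ju\,d\theta$$
up to some order. With $u=(u_0^-)'$, the constraints are $(u_j^\mp)'=\pm s^ju$ and $u_j^-(a)=u_j^+(b)=0$. For full monomial bases $Z$, put
$$\zeta=\mathcal Zx=\Big(Z(s)x(s),\ \int_a^sZ(s,\theta)x(\theta)d\theta,\ \int_s^bZ(s,\theta)x(\theta)d\theta\Big).$$
Let $J\zeta=x$ and $\hat\xi=\xi$.

By [1, Thm. 3] and composition, $\mathcal Zu$, $\mathcal Zx$ and $\mathcal Z\mathcal Ax$ are obtained from $u$ by polynomial multipliers and by integrals over $[a,s]$ and $[s,b]$ with polynomial kernels. With enough moments, each is therefore a polynomial matrix times $e$. So (5) holds for every classical solution.

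The next lemma corrects functions which satisfy the jet constraints only approximately.

**Lemma 4.** Assume (S$_\gamma$), and use the jet realization. If $\hat\xi\in H^1$ satisfies the boundary conditions $\hat F_\pm\hat\xi=0$, there is $\hat\xi_0\in H^1$ satisfying the same conditions with
$$\hat E\hat e_0=0,\qquad\|\hat\xi-\hat\xi_0\|_{H^1}\le C_N\|\hat E\hat e\| .$$

*Proof.* We first solve
$$y'-p=f,\qquad A_2p'+A_1p+A_0y=g$$
for given $f,g\in L_2$, with boundary conditions $B_\pm$ and $\|(y,p)\|_{H^1}\le C(\|f\|+\|g\|)$.

Partition $\Delta$ into cells with lengths in $[\ell_0,2\ell_0]$. On each cell let $\tilde p=-(\int_{\rm cell}f)\chi$, where $\chi$ is a rescaled copy of a fixed interior bump function, with integral one. Let $\tilde y$ be the primitive of $f+\tilde p$ which vanishes at both ends of the cell. Then $\|(\tilde y,\tilde p)\|_{H^1}\le C\|f\|$. Add $(z,z_s)$, where
$$z=\mathcal A^{-1}(g-A_2\tilde p'-A_1\tilde p-A_0\tilde y).$$
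Lemma 2 and (4) give the required bound.

Now let $f_k,g_k$ be the residuals of $\hat\xi$ in (6), and set $\delta y_N=0$. For $k=N-1,\dots,0$, obtain $(\delta y_k,\delta p_k)$ from the data $(f_k,\,g_k+\delta y_{k+1})$. Subtract these corrections from $\hat\xi$. ∎

## VI. Reformulation of the Lyapunov Function

For a symmetric polynomial matrix $P(\phi)$ and $\epsilon>0$, define
$$q(\phi;e)=-2(Ue)^TP(U_1e+\gamma Ue)-2\epsilon|JUe|^2.\tag{7}$$
Along represented solutions, $V=\int\zeta^TP\zeta\,ds$ satisfies
$$\dot V+2\gamma V+2\epsilon\|J\zeta\|^2=-\int q\,ds.\tag{8}$$

**Notation.** For a function $S(\phi,\xi)$, put $\mathsf DS=\partial_\phi S\,w+\partial_\xi S\,\xi'$. We write $q_1\equiv q_2$ if the difference is $e^TY(\phi,w)Ee$ for a polynomial $Y$. We write $S_1\equiv_\pm S_2$ if the difference is $\xi^TY(\phi)F_\pm\xi$ for a polynomial $Y$.

**Lemma 5.** Assume (S$_\gamma$). For every sufficiently large $N$, the jet realization admits $P$, $\epsilon$, and quadratic forms $S_0(\phi;\xi)$, $g(\phi,w;\xi)$, $L(\phi;\hat e)$ with polynomial coefficients, such that:

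(a) $P-\epsilon I\succ0$ on $K$.

(b) $q+\mathsf DS_0\equiv g+L$ with $g\in\Sigma[\Omega]$, and $\mp S_0\equiv_\pm g_\pm$ for some $g_\pm\in\Sigma[K_\pm]$.

(c) $\int_\Delta L\,ds\ge c\|\hat\xi\|_{H^1}^2$ for all profiles and all $\hat\xi\in H^1$ satisfying the boundary conditions $\hat F_\pm\hat\xi=0$.

*Proof.* For a polynomial $\pi(\lambda)=\sum_{k\le N}\pi_k\lambda^k$, write $y[\pi]=\sum\pi_ky_k$ and $p[\pi]=\sum\pi_kp_k$. Put
$$\pi_\pm(\lambda)=1\pm(\lambda+\gamma),\qquad v=y[\pi_-^N],\qquad p=p[\pi_-^N].$$
With $\kappa,\nu>0$ to be chosen, define $P$ by
$$\zeta^TP\zeta=v^TMv+2\kappa\sum_{k=0}^{N-2}\big|y[\pi_+^k\pi_-^{N-2-k}]\big|^2+\nu\sum_{k<N}|y_k|^2.\tag{9}$$
The vector $(y_0,\dots,y_{N-1},v)$ determines $\zeta$, so (a) holds for small $\epsilon$.

*The boundary terms.* Since $K_\pm$ are disjoint and compact, there is a scalar polynomial $\vartheta$ for which
$$g_\pm=\mp v^T\big(\vartheta I+2(I-\Pi_\pm)\Gamma_\pm\big)v$$
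is positive definite in $v$ on $K_\pm$. Set $S_0=2v^TMA_2p+\vartheta|v|^2$. If $z_\pm$ denotes expression (3) evaluated at $(v,p)$, then
$$v^TMA_2p=(\Pi_\pm z_\pm)^TMA_2p+v^T(I-\Pi_\pm)z_\pm+v^T(I-\Pi_\pm)\Gamma_\pm v .$$
Thus $\mp S_0\equiv_\pm g_\pm$, and $g_\pm\in\Sigma[K_\pm]$ by (SH).

*The first term of (9).* Add $\mathsf DS_0$ to its contribution to $q$. The terms in $p'$ cancel. Using the constraint $v'=p$, we are left with
$$g_0=2p^TMA_2p+2v^T\big(\mathsf D(MA_2)-MA_1+\vartheta I\big)p+v^T\big((\mathsf D\vartheta)I-2M(A_0+\gamma I)\big)v .$$
Choose $\alpha,\beta>0$, independent of $N$, so that $g=g_0-\alpha|p|^2+\beta|v|^2$ is positive definite in $(v,p)$ on $\Omega$. By (SH), $g\in\Sigma[\Omega]$.

*The remaining terms.* For $\deg\pi<N$ we have
$$4y[\pi]^Ty[(\lambda+\gamma)\pi]=|y[\pi_+\pi]|^2-|y[\pi_-\pi]|^2 .$$
Hence, modulo (6), the contribution of the middle sum in (9) telescopes. We obtain $q+\mathsf DS_0\equiv g+L_0$, where
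$$L_0=\alpha|v'|^2-\beta|v|^2+\kappa|y[\pi_-^{N-1}]|^2-\kappa|y[\pi_+^{N-1}]|^2-2\nu\sum_{k<N}y_k^T(y_{k+1}+\gamma y_k)-2\epsilon|\zeta|^2 .$$
So (b) holds with $L=L_0+\tau|\hat E\hat e|^2$ for any $\tau$.

*Coercivity.* Suppose first that $\hat E\hat e=0$. Then $y_k\in D(\mathcal A)$ and $y_{k+1}=\mathcal Ay_k$ for $k<N$. Consequently
$$y[\pi_-^{N-1}]=\mathcal Rv,\qquad y[\pi_+^{N-1}]=\mathcal C^{N-1}\mathcal Rv .$$
By Lemma 3(b), choose $\kappa$ so that
$$(\alpha+\beta)\|v\|^2\le\tfrac\alpha2\|v\|_{H^1}^2+\kappa\|\mathcal Rv\|^2 .$$
By Lemma 3(a), $\kappa\|\mathcal C^{N-1}\mathcal R\|^2\le\alpha/4$ for all large $N$. The first four terms of $L_0$ then have integral at least $\frac\alpha4\|v\|_{H^1}^2$.

Each $y_k=\mathcal A^k\mathcal R^Nv$ is a polynomial in $\mathcal R$ applied to $v$. By (4), $\|y_k\|_{H^2}\le C_N\|v\|$ for $k<N$. Since $y_N$ is a linear combination of $v$ and these $y_k$, we get $\|\hat\xi\|_{H^1}\le C_N\|v\|_{H^1}$. Taking $\nu$ and then $\epsilon$ small gives $\int L_0\ge c\|\hat\xi\|_{H^1}^2$.

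For general $\hat\xi$, Lemma 4 and Young's inequality give
$$\int L_0\ge c'\|\hat\xi\|_{H^1}^2-C_N\|\hat E\hat e\|^2 .$$
Taking $\tau\ge C_N$ proves (c). ∎

## VII. Positivity of Operators

To certify that $\int q\ge0$, we use spatial storage functions
$$S=\xi^TX(\phi)\xi+S_\sigma,\qquad S_\sigma=|\hat\xi|^2\sigma\big(\phi,\hat\xi/|\hat\xi|\big),$$
with $X$ and $\sigma$ polynomial. Setting $S_\sigma=0$ at $\hat\xi=0$ makes it a $C^1$ function. On the sphere $\mathbb S=\{|\hat\xi|=1\}$ we use the polynomial expressions
$$S_\sigma=\sigma,\qquad\mathsf DS_\sigma=\partial_\phi\sigma\,w+2\sigma\,\hat\xi^T\hat\xi'+\partial_{\hat\xi}\sigma\,(I-\hat\xi\hat\xi^T)\hat\xi' .$$

We say that $q\in\Phi_d$ if there are polynomials $X,\sigma,Y(\phi,w),Y_\pm(\phi)$ of degree at most $2d$ such that
$$q+\mathsf DS+e^TYEe\in\Sigma_d[\Omega\times\mathbb S],\qquad\mp S+\xi^TY_\pm F_\pm\xi\in\Sigma_d[K_\pm\times\mathbb S].\tag{10}$$
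All entries of $e$ other than $\hat\xi$ are unconstrained here. Conditions (10) are LMIs.

We define $\Phi_d^0$ in the same way, but with $\sigma=0$ and the factor $\mathbb S$ removed. By congruence, $\Phi_d^0\subset\Phi_{d+1}$.

**Lemma 6.** If $q\in\Phi_d$, then $\int_\Delta q\,ds\ge0$ for every profile and every $\xi\in H^1$ satisfying $Ee=0$ and the boundary conditions in (5).

*Proof.* By homogeneity and continuity, the expressions in (10), with $S$ taken in its homogeneous form, are nonnegative for all $e$. Integration gives $\int q\ge S|_a-S|_b$. At finite ends, $S|_a\ge0\ge S|_b$. At infinite ends, $S\to0$ because $\xi\in H^1$. ∎

The next theorem gives a converse for coercive forms.

**Theorem 7.** Suppose Assumption A holds. Let $L(\phi;\xi,\xi')$ be a quadratic form in $(\xi,\xi')$ with polynomial coefficients, and let $F_\pm$ be polynomial matrices. Suppose that, for some $c>0$,
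$$\int_\Delta L\,ds\ge4c\|\xi\|_{H^1}^2\tag{11}$$
for every profile and every $\xi\in H^1$ with $F_-\xi|_a=0$ and $F_+\xi|_b=0$. Then there are $\tau,c'>0$ and a polynomial $\sigma$ such that $S_\sigma=|\xi|^2\sigma(\phi,\xi/|\xi|)$ satisfies, for all $e$,
$$L+\mathsf DS_\sigma\ge c'|e|^2\ \text{on }\Omega,\qquad\mp S_\sigma+\tau|F_\pm\xi|^2\ge c'|\xi|^2\ \text{on }K_\pm.\tag{12}$$

*Proof.* Put $L_k=L-kc|e|^2$ for $k=1,2$, and
$$h_\pm(\phi,\xi)=|F_\pm\xi|^2+\min\{1,\operatorname{dist}(\phi,K_\pm)\}|\xi|^2 ,$$
where the distance to the empty set is infinite.

For $0<\delta\le1$, let $K^\delta$ be the open $\delta$-neighbourhood of $K$. A *$\delta$-path* is a Lipschitz map $\phi:[0,T]\to K^\delta$ with $\operatorname{ess\,sup}\operatorname{dist}((\phi,\phi_s),\Omega)<\delta$. We allow $T=0$. For $\xi\in H^1(0,T)$, define
$$\mathcal E_k(\phi,\xi)=\int_0^TL_k\,ds+\tau h_-(\phi(0),\xi(0))+\tau h_+(\phi(T),\xi(T)).$$

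*Step 1. For each $\ell$ there are $\delta,\tau$ such that $\mathcal E_2\ge0$ on all $\delta$-paths with $T\le\ell$.*

Every point of $K$ lies on a profile. Testing (11) on functions of small support therefore gives $L(\phi;0,\eta)\ge4c|\eta|^2$ on $K$. Hence $L_2\ge c|\xi'|^2-C|\xi|^2$ near $K$.

If the claim fails, take counterexamples $(\phi_j,\xi_j)$ with $\delta=1/j$ and $\tau=j$, normalized by $\max|\xi_j|=1$. Then $\|\xi_j'\|$ is bounded and both values $h_\pm$ tend to zero.

Extend the functions by constants to $[0,\ell]$. Along a subsequence, $T_j\to T$, $\phi_j\to\phi$ uniformly, and $\xi_j\to\xi$ uniformly and weakly in $H^1$. By the closure property, $(\phi,\phi_s)\in\Omega$ a.e. on $[0,T]$. Continuity and weak lower semicontinuity give
$$\max_{[0,T]}|\xi|=1,\qquad h_-|_0=h_+|_T=0,\qquad\int_0^TL_2\,ds\le0 .$$
If $T=0$, then $\phi(0)\in K_-\cap K_+$, which is impossible. So $T>0$.

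At an end where $\xi\ne0$, the value of $\phi$ lies in the appropriate set $K_\pm$ and the boundary condition holds. At an end where $\xi=0$, continue $\phi$ along a profile through that point and extend $\xi$ by zero. The result is a profile to which (11) applies. Thus $\int_0^TL_2\ge2c\|\xi\|_{H^1}^2>0$, a contradiction.

*Step 2. There are $\delta,\tau$ such that $\mathcal E_1\ge0$ on all $\delta$-paths.*

For $i\in\mathbb Z$, let $\chi_i(s)=\cos(\pi(s-i\ell/2)/\ell)$ when $|s-i\ell/2|\le\ell/2$, and zero otherwise. Then, almost everywhere,
$$\sum\chi_i^2=1,\qquad\sum\chi_i\chi_i'=0,\qquad\sum\chi_i'^2=\pi^2/\ell^2 .$$
It follows that
$$\sum_iL_2\big(\phi;\chi_i\xi,(\chi_i\xi)'\big)=L_2(\phi;\xi,\xi')+\frac{\pi^2}{\ell^2}L_2(\phi;0,\xi).$$
Choose $\ell$ so large that the right side is at most $L_1$ for $\phi\in K^1$. Then take $\delta,\tau$ from Step 1. Apply that step to each $\chi_i\xi$ on $\operatorname{supp}\chi_i\cap[0,T]$ and sum. Penalties at interior ends vanish, and those at $0$ and $T$ add up to the penalties of $\xi$.

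*Step 3. A nonsmooth storage function.*

For $\phi_0\in K^\delta$, define
$$W(\phi_0,\xi_0)=\inf\Big\{\int_0^TL_1\,ds+\tau h_+(\phi(T),\xi(T))\Big\}.$$
The infimum is over all $T\ge0$, $\delta$-paths $\phi$, and $\xi\in H^1$ starting from $(\phi_0,\xi_0)$. Step 2 and the choice $T=0$ give
$$-\tau h_-\le W\le\tau h_+.\tag{13}$$

The function $W$ is homogeneous of degree two in $\xi_0$. It is also upper semicontinuous, hence measurable. Indeed, adding small constants to $\phi$ and $\xi$ preserves admissibility and changes the cost continuously. Finally, concatenation shows that along any $\delta$-path
$$W(\phi(0),\xi(0))\le\int_0^tL_1\,ds+W(\phi(t),\xi(t)).\tag{14}$$

*Step 4. Smoothing.*

Let $\mu(z,Q)$ be a smooth probability density on pairs consisting of a vector and a square matrix, supported within a small distance $\rho<\delta/2$ of $(0,I)$. Set
$$W_\rho(\phi,\xi)=\iint W(\phi+z,Q\xi)\,\mu(z,Q)\,dz\,dQ .$$
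This function is again homogeneous of degree two, and it is smooth for $\phi\in K^{\delta/2}$, $\xi\ne0$. To see smoothness near $\xi_0\ne0$, write $\xi=Q_\xi\xi_0$ with $Q_\xi=I+(\xi-\xi_0)\xi_0^T/|\xi_0|^2$. The change of variables $(z,Q)\mapsto(\phi+z,QQ_\xi)$ moves all dependence on $(\phi,\xi)$ into the smooth density.

Fix $(\phi,w)\in\Omega$, $\xi\ne0$ and $\eta$. For small $t$, apply (14) to
$$s\mapsto\big(\phi+z+sw,\ Q(\xi+s\eta)\big).$$
Average against $\mu$, divide by $t$, and let $t\to0$. Averaging (13) as well, we find
$$L+\mathsf DW_\rho\ge(c-O(\rho))|e|^2\ \text{on }\Omega,\qquad\mp W_\rho+\tau|F_\pm\xi|^2\ge-O(\rho)|\xi|^2\ \text{on }K_\pm .$$

Choose a polynomial $\vartheta$ which is positive on $K_-$ and negative on $K_+$. Scale it so that $|\mathsf D(\vartheta|\xi|^2)|\le\frac c2|e|^2$ on $\Omega$. For small $\rho$, the function $\tilde W=W_\rho+\vartheta|\xi|^2$ satisfies inequalities of the form (12).

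Now approximate $\tilde W$ in $C^1$ near $K\times\mathbb S$ by a polynomial $\sigma$. Since $\tilde W=|\xi|^2\tilde W(\phi,\xi/|\xi|)$, the errors $|S_\sigma-\tilde W|/|\xi|^2$ and $|\mathsf DS_\sigma-\mathsf D\tilde W|/|e|^2$ can be made uniformly small. This proves (12) for $\xi\ne0$. Continuity gives it for $\xi=0$. ∎

We say the data are of *flow type* if $K_\pm=\emptyset$ and $\Omega=\{(\phi,f(\phi)):\phi\in K\}$ for a polynomial vector field $f$. In that case the storage function can be quadratic.

**Lemma 8.** For data of flow type, under the hypotheses of Theorem 7, there is a polynomial matrix $X$ with $L+\mathsf D(\xi^TX\xi)\ge c'|e|^2$ on $\Omega$ for some $c'>0$.

*Proof.* By Assumption A, $K$ is invariant under the flow of $f$. For $T\ge1$, let $W_T(\phi_0,\xi_0)$ be the minimum of $\int_0^TL_1$ along the orbit of $\phi_0$, subject to $\xi(0)=\xi_0$ and $\xi(T)=0$.

Write $\xi=(1-s)_+\xi_0+z$ with $z\in H_0^1(0,T)$. By (11), the cost is coercive in $z$ with constant $3c$. Hence $W_T$ is a quadratic form in $\xi_0$, and $|W_T|\le C|\xi_0|^2$ on $K$, uniformly in $T$. After rescaling to $[0,1]$, the minimizer solves a coercive linear equation depending smoothly on $(\phi_0,T)$. Thus $W_T$ is smooth near $K\times[1,\infty)$.

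Concatenation gives
$$W_{T+t}(\phi(0),\xi(0))\le\int_0^tL_1\,ds+W_T(\phi(t),\xi(t)),$$
and therefore $\partial_TW_T\le L_1+\mathsf DW_T$. The average $\bar W=\ell^{-1}\int_1^{1+\ell}W_T\,dT$ then satisfies
$$L+\mathsf D\bar W\ge(c-2C/\ell)|e|^2 .$$
Take $\ell$ large and approximate the matrix of $\bar W$ in $C^1$ by a polynomial. ∎

## VIII. SOS Conditions for Stability

Fix a realization and $\gamma\ge0$. The stability test is to find $\epsilon>0$ and a symmetric polynomial matrix $P(\phi)$ such that, with $q$ given by (7),
$$P-\epsilon J^TJ\in\Sigma_d[\Omega],\qquad q\in\Phi_d.\tag{15}$$
By scaling we may take $\epsilon=1$. For each $d$, this is a finite semidefinite program.

**Theorem 9.**

(i) *Sufficiency.* If (15) is feasible, there are $C$ and $\gamma'>\gamma$ such that
$$\|\zeta(t)\|\le Ce^{-\gamma't}\|\zeta(0)\|$$
for all profiles and represented solutions. For the moment realization, this is $L_2$ decay of all classical solutions. For the jet realization, it gives $\omega(\phi)\le-\gamma'$ whenever $\mathcal A$ generates a $C_0$-semigroup on $L_2$.

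(ii) *Comparison.* Every certificate of [1, Thm. 8] with monomial bases and weights $1$ and $(s-a)(b-s)$ gives a solution of (15) with $\gamma=0$, for a moment realization and some $d$. The Lyapunov function is the same.

(iii) *Exactness.* Under Assumptions A and B, the following are equivalent.

- (a) $\omega(\phi)<-\gamma$ for every profile.
- (b) There are $C$ and $\gamma'>\gamma$ with $\|e^{t\mathcal A}\|\le Ce^{-\gamma't}$ for all profiles and $t\ge0$.
- (c) Conditions (15) are feasible for the jet realization, for some $N$ and $d$.

When these hold, every sufficiently large $N$ works, with $d$ depending on $N$.

(iv) *One equation on the line.* Suppose in addition that the data are of flow type. Then $\Phi_d$ may be replaced by $\Phi_d^0$ in (iii). If some profile $\phi^*$ has dense range in $K$, then (a)–(c) are also equivalent to $\omega(\phi^*)<-\gamma$.

*Proof.* (i) The first condition in (15) gives $c\|\zeta\|^2\le V\le C\|\zeta\|^2$. By (8) and Lemma 6,
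$$\dot V\le-2\gamma V-2\epsilon\|J\zeta\|^2\le-2\gamma'V$$
for some $\gamma'>\gamma$. This proves the decay estimate. For moments, $\|\zeta\|$ is equivalent to $\|x\|$.

For jets, fix a real $\lambda$ in the resolvent set. Then $\|\zeta\|$ is equivalent to $\|(\lambda-\mathcal A)^Nx\|$, with constants which may depend on the profile. The operator $(\lambda-\mathcal A)^N$ commutes with the semigroup and maps $D(\mathcal A^{N+1})$ onto the dense subspace $D(\mathcal A)$. Hence $\omega(\phi)\le-\gamma'$.

(ii) By the proofs of [1, Thms. 7 and 8], such a certificate supplies matrices $P_1,P_2$, each of the form $Q_0+(s-a)(b-s)Q_1$ with $Q_i\succeq0$, such that
$$V=\epsilon\|x\|^2+\langle\mathcal Zx,P_1\mathcal Zx\rangle,\qquad\dot V+2\epsilon\|x\|^2=-\langle\mathcal Zu,P_2\mathcal Zu\rangle$$
for all $u=x_{ss}\in L_2$. Describe $\Omega$ by $(s-a)(b-s)\ge0$ and $w=1$, and $K_\pm$ by $s=a$ and $s=b$. Take $P=\epsilon J^TJ+P_1$. Then
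$$q_0=q-(\mathcal Zu)^TP_2(\mathcal Zu)$$
has integral zero for every $u$.

We reduce $q_0$ by adding total derivatives, working with scalar components and modulo the constraints. Remove each term $k(s)\xi_i\xi_j$ by adding $-\mathsf D(\tilde k\,\xi_i\xi_j)$, where $\tilde k$ is a primitive of $k$. Choose $\tilde k(b)=0$ if both factors are of type $u^-$, and $\tilde k(a)=0$ otherwise. All new terms contain a factor $u$.

Next, enlarging the list of moments if needed, remove the products of $u$ with $u^+$ by means of
$$\mathsf D(u^-_{i,\mu}u^+_{j,\nu})\equiv s^iu_\mu u^+_{j,\nu}-s^ju_\nu u^-_{i,\mu},$$
where $\mu,\nu$ index components. We arrive at
$$q_0+\mathsf DS\equiv u^TM_0(s)u+u^T\sum_jN_j(s)u_j^-,\qquad M_0=M_0^T.$$
Every term of $S$ contains a factor $u^-$ or $s-a$, and also a factor $u^+$ or $s-b$. So $S$ satisfies the boundary constraints in the definition of $\Phi_d^0$, and the right side still has integral zero for every $u$.

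Testing on functions of shrinking support gives $M_0=0$. The remaining symmetric integral operator then vanishes, so $\sum_jN_j(s)\theta^j=0$ for $\theta<s$. Hence all $N_j=0$. Thus $q+\mathsf DS\equiv(\mathcal Zu)^TP_2(\mathcal Zu)$, and $q\in\Phi_d^0$ for some $d$.

(iii) Clearly (b) implies (a). To see that (c) implies (b), repeat the proof of (i). By Lemma 1, one $\lambda$ serves all profiles and the constants in the norm equivalence are uniform.

Now assume (a), and apply Lemma 5. By its part (a) and (SH), $P-\epsilon I\in\Sigma[\Omega]$. By its part (c), Theorem 7 applies to $L$, in the variables $\hat\xi$ and with boundary matrices $\hat F_\pm$.

On the sphere, (12) gives $L+\mathsf DS_\sigma\ge c'(1+|\hat\xi'|^2)$. The matrix of this polynomial with respect to $(1,\hat\xi')$ is therefore at least $c'I$. By (SH),
$$L+\mathsf DS_\sigma\in\Sigma[\Omega\times\mathbb S],\qquad\mp S_\sigma+\tau|\hat F_\pm\hat\xi|^2\in\Sigma[K_\pm\times\mathbb S].$$
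Adding the relations of Lemma 5(b) gives (10) with $S=S_0+S_\sigma$. This proves (c).

(iv) For the first assertion, use Lemma 8 in place of Theorem 7.

For the second, suppose $\omega(\phi^*)<-\gamma$. Then there are $\gamma_1>\gamma$ and $c>0$ such that the operator of $\phi^*$ satisfies
$$\|(\lambda-\mathcal A)x\|\ge c\|x\|,\qquad\operatorname{Re}\lambda\ge-\gamma_1 .$$
Every profile is a locally uniform limit of translates of $\phi^*$. The inequality therefore passes to every profile, first for compactly supported $x$ and then by density in $H^2(\mathbb R)$.

This lower bound makes the resolvent set relatively closed in the half-plane. It is also open, and it meets the half-plane by Lemma 1. So it contains the half-plane, and $\omega(\phi)\le-\gamma_1$ for every profile. ∎

In particular, for a stable family satisfying Assumptions A and B, the supremum of the rates $\gamma$ certified by the hierarchy is exactly $\inf_\phi(-\omega(\phi))$.

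## IX. Examples and Analysis

The examples below are worked by hand.

**Example 1.** Consider $x_t=x_{ss}+2x_s+\frac12x$. With Dirichlet conditions on $[0,L]$, the eigenvalues are $-\frac12-k^2\pi^2/L^2$, $k\ge1$. Every truncation therefore has decay rate greater than $\frac12$. On $\mathbb R$, the spectrum is $\{\frac12-k^2+2ik:k\in\mathbb R\}$, so the equation is unstable.

Thus even an exact stability test for bounded intervals, applied to every length, does not decide stability on the line.

**Example 2.** On $\mathbb R$, consider the quasi-periodic equation
$$x_t=x_{ss}+(\cos2s+\cos2\sqrt2s-\mu)x .$$
Let $\phi$ consist of the two cosines and the corresponding sines. The data are of flow type, with a dense orbit on the torus, so Theorem 9(iv) gives an exact test.

At the lowest order, take $N=0$, $P=1$, $\gamma=0$ and
$$S=2y_0p_0+2hy_0^2,\qquad h=\tfrac12\sin2s+\tfrac1{2\sqrt2}\sin2\sqrt2s .$$
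Then
$$q+\mathsf DS\equiv2(p_0+hy_0)^2+2(\mu-\epsilon-h^2)y_0^2 .$$
This certifies stability for $\mu>(3+2\sqrt2)/8\approx0.729$. A pointwise bound on the reaction term requires $\mu>2$.

**Example 3.** Examples 1–5 and 7 of [1] satisfy Assumption B. Add to $A_0$ a term $\delta(s)A_\delta$, where $A_\delta$ is a fixed matrix and $\delta$ is any function with $|\delta|\le1$ and $|\delta_s|\le\nu$. By Theorem 9(iii), all the resulting equations are stable if and only if (15) is feasible at some level, although the uncertainty set is infinite-dimensional when $\nu>0$.

For data of flow type, the derivative condition is one matrix SOS constraint of size $4n(N+1)$ in the $m$ variables $\phi$. In general, (10) has the $n(2N+1)$ additional polynomial variables $\hat\xi$.

## X. Conclusion

We have extended the sufficient SOS condition of [1] to families of PDEs on bounded and unbounded intervals with uncertain spatial profiles. For parabolic families satisfying Assumptions A and B, the extended condition is necessary and sufficient, and well-posedness need not be assumed separately. Stability of the individual members then implies one finite certificate and a uniform decay estimate.

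We have not proved necessity for non-parabolic systems, and we have not run numerical experiments. The proofs use compactness and give no explicit bounds on $N$ or $d$.
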